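# Limits of acceleration under Hölder strong metric subregularity for nonconvex optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouyang, Tan and Zhu proved that their coderivative-based regularized Newton method reduces the objective gap of a possibly nonconvex $C^{1,1}$ function at the rate $O(k^{-p/(1-p)})$, provided that the gradient is Hölder strongly metrically subregular of order $p\in(0,1)$ at an accumulation point. We study how far this exponent can be improved by any deterministic or randomized algorithm that uses only local information at its query points. We consider functions on $\mathbb R^n$ whose derivatives up to order $q$ are Lipschitz, whose minimizer is the only stationary point, and which satisfy the subregularity inequality on the initial sublevel set, all with known constants. For $qp<1$, the best possible exponent in terms of queries is $\frac{qp}{1-qp}\,(1+\Theta(1/n))$ as $n\to\infty$. On this class, therefore, the exponent $p/(1-p)$ can be improved in each dimension, but not uniformly in the dimension. The lower bound comes from one random function in a fixed, sufficiently large dimension, and it holds almost surely for all large $k$. For $p=q=1$ and $n>100$, with subregularity modulus $\kappa$, Lipschitz constant $L$ and $\kappa L$ large, no such algorithm guarantees a linear rate better than $1-(\kappa L)^{-2+200/n}$.

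**Key Words.** Regularized Newton method; Hölder strong metric subregularity; Oracle complexity; Lower bounds; Moreau envelope

**AMS subject classification:** 90C26; 90C60; 49J53.

## 1 Introduction

Error bounds are a standard substitute for nondegeneracy in the analysis of Newton-type methods for the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\mathbb R^n. \tag{1}$$

One of the simplest is *Hölder strong metric subregularity* of order $p$ of the gradient at a stationary point $\bar x$. It requires that, for $x$ near $\bar x$,

$$\|x-\bar x\|\le\kappa\|\nabla f(x)\|^p. \tag{2}$$

For objectives of class $C^{1,1}$, Khanh et al. [6] developed a regularized Newton method based on the second-order subdifferential $\partial^2f$, and Shi and Chao [11] allowed a general positive definite regularization matrix. Ouyang, Tan and Zhu [9] recently studied the method PDRNM, which performs Armijo backtracking along a solution $d^k$ of

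$$-\nabla f(x^k)\in\partial^2f(x^k)(d^k)+\rho_kB_kd^k .$$

Without convexity or semismoothness, they derived from (2) with $p\in(0,1)$ the estimates [9, Theorem 3.6]

$$f(x^k)-f(\bar x)=O\big(k^{-\frac p{1-p}}\big),\quad \|\nabla f(x^k)\|=O\big(k^{-\frac p{2(1-p)}}\big),\quad \|x^k-\bar x\|=O\big(k^{-\frac{p^2}{2(1-p)}}\big). \tag{3}$$

For $p=1$ and suitable $\rho_k$, their proof gives linear convergence with factor $1-c(\kappa L)^{-2}$, where $L$ is the Lipschitz constant of $\nabla f$. They name acceleration as a goal for further work.

There is reason to suspect that (3) is far from optimal. Its proof uses (2) through the inequality $f-f(\bar x)\le C\|\nabla f\|^{2p}$. For convex functions, (2) gives the better power $1+p$ in place of $2p$. By a theorem of Phạm [10], the same is true at isolated local minimizers of semialgebraic functions. On all these examples the first exponent in (3) improves to $(1+p)/(1-p)$.

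The closest lower bounds known to us are of two kinds. The first kind uses the chain technique of Carmon et al. [3], in a dimension that grows with the number of queries. In this way Yue, Fang and Lin [14] treated the Polyak–Łojasiewicz inequality. Masiha, Kiyavash and Thiran [7] proved that gradient descent is optimal among deterministic first-order methods when $f-\min f\le C\|\nabla f\|^{\alpha}$ on a sublevel set, with $1\le\alpha<2$. With $\alpha=2p$, however, this inequality is weaker than (2). For example, if $1/2<p<1$, then $|x|^{2p/(2p-1)}$ satisfies it, although its derivative is subregular only of order $2p-1$.

The second kind concerns approximate stationary points in a fixed dimension, without an error bound. It begins with Vavasis [12] and includes [2, 4] and the recent preprints [15, 16], which obtain strong lower bounds on the whole space. Condition (2) adds a geometric obstacle: all points with a small gradient, and hence the entire hard part of an instance, must lie in a small ball around the solution.

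In this paper we show that the first exponent in (3) is nevertheless the best one that holds in all dimensions, for any local algorithm. We treat all orders of smoothness together. Suppose that the derivatives of $f$ up to order $q$ are Lipschitz and that $qp<1$, and put $\nu:=qp/(1-qp)$. Let $\nu_n$ be the optimal exponent for the objective gap on the class of Definition 2.1 in $\mathbb R^n$. We prove that

$$\nu\Big(1+\frac{q+1}{n}\Big)\ \le\ \nu_n\ \le\ \nu\Big(1+\frac{C_0}{n}\Big), \tag{4}$$

where the first inequality holds for all $n$, the second holds for $n\ge n_0$, and $C_0,n_0$ depend only on $p$ and $q$. Analogous bounds hold for the gradient norm and the distance to $\bar x$. For $q=1$, their limiting exponents are $1/p$ times those in (3), and the best iterate of PDRNM attains them. For $p=q=1$, we show that the power $2$ of $\kappa L$ cannot be lowered uniformly in the dimension.

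Our construction combines several earlier ideas. A valley that runs against the surrounding slope appears in [12, 5]. A recursive system of rooms is used in [15]. Packing a large decrease into a small, nearly critical set is the mechanism of Whitney's example [13]. Our contribution is a way to fold the hidden valley into a ball of nearly the smallest possible radius without creating stationary points. The loss in doing so does not accumulate over the levels of the recursion, so the construction can be repeated at infinitely many scales around $\bar x$.

Section 2 fixes the function class and the oracle model. Section 3 establishes the attainable rates, and Section 4 proves the lower bounds. Section 5 transfers them to methods based on the Moreau envelope. Section 6 summarizes the results and their limitations.

## 2 Notations and Preliminary Results

We write $\mathbb B_r(x)$ for the closed Euclidean ball and $D^df$ for the $d$-th derivative, equipped with the operator norm. Throughout, $q\ge1$ is an integer and

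$$s:=q+1,\qquad \nu:=\frac{qp}{1-qp}\quad\text{if } qp<1 .$$

**Definition 2.1.** *Let $p\in(0,1]$ and $L,\kappa>0$. The class $\mathcal F_n=\mathcal F_n(p,q,L,\kappa)$ consists of the functions $f\in C^q(\mathbb R^n)$ such that:*

*(i) $D^df$ is $L$-Lipschitz for $1\le d\le q$;*

*(ii) $f$ attains its minimum at a point $\bar x$, which is its only stationary point;*

*(iii) inequality (2) holds on $\Omega:=\{x\mid f(x)\le f(0)\}$.*

**Definition 2.2.** *A* local algorithm *generates query points $x^0,x^1,\dots$. Each $x^k$ is determined by a random seed and by the germs of $f$ at $x^0,\dots,x^{k-1}$. Its errors are*

$$\Delta^f_k:=\min_{j\le k}f(x^j)-f(\bar x),\qquad \Delta^x_k:=\min_{j\le k}\|x^j-\bar x\|,\qquad \Delta^g_k:=\min_{j\le k}\|\nabla f(x^j)\| .$$

Two functions have the same germ at $x$ if they agree on a neighborhood of $x$. A query therefore reveals every derivative that exists at $x$, as well as $\partial^2f(x)$. The algorithm may know $n,p,q,L,\kappa$, and its arithmetic work is not restricted. As usual, we assume that the query points are measurable when $f$ is random. The number $\nu_n$ in (4) is the supremum of all $\alpha$ for which some local algorithm achieves $\Delta_k^f=O(k^{-\alpha})$ almost surely for every $f\in\mathcal F_n$.

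**Remark 2.3.** Let $f\in\mathcal F_n$. Then $\partial^2f$ is $(-L)$-lower-definite. The set $\Omega$ is bounded, by (2) and the inequality $\|\nabla f\|^2\le2L(f-f(\bar x))$. Hence [9, Theorems 3.4 and 3.6] apply to PDRNM started at $0$, for instance with $B_k=I$ and $\rho_k=2L$. Under the parameter conditions of those theorems the step sizes are bounded away from zero. Thus PDRNM, with any rule for $\rho_k$ and $B_k$ that meets these conditions and uses local information, is a local algorithm with a bounded number of queries per iteration.

We need the following standard properties of the regularized Taylor step; see [8, 1].

**Lemma 2.4.** *Let $f\in\mathcal F_n$, let $\mathcal T_x$ be its Taylor polynomial of degree $q$ at $x$, and let $x^+$ be a global minimizer of $\mathcal T_x(u)+\frac{2L}{s!}\|u-x\|^s$. There is $c>0$, depending only on $q$ and $L$, such that*

$$f(x^+)-f(\bar x)\le\frac{3L}{s!}\|x-\bar x\|^s,\qquad f(x)-f(x^+)\ge c\|\nabla f(x^+)\|^{s/q}. \tag{5}$$

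**Proof.** Taylor's formula gives $|f(u)-\mathcal T_x(u)|\le\frac L{s!}\|u-x\|^s$ and $\|\nabla f(u)-\nabla\mathcal T_x(u)\|\le\frac L{q!}\|u-x\|^q$. Comparing the model values at $x^+$ and $\bar x$ yields the first inequality. Comparing those at $x^+$ and $x$ yields $f(x)-f(x^+)\ge\frac L{s!}\|x^+-x\|^s$. Stationarity of the model at $x^+$ gives $\|\nabla f(x^+)\|\le\frac{3L}{q!}\|x^+-x\|^q$, and the second inequality follows. ■

## 3 Attainable convergence rates

We say that a run has *rate* $\alpha$ if

$$\Delta^f_k=O(k^{-\alpha}),\qquad \Delta^x_k=O(k^{-\alpha/s}),\qquad \Delta^g_k=O(k^{-\alpha/(sp)}). \tag{6}$$

We first observe that the last two estimates in (3) improve when the best iterate is used.

**Proposition 3.1.** *Let $q=1$, $p\in(0,1)$ and $f\in\mathcal F_n$. In the setting of Remark 2.3, PDRNM has rate $\nu=p/(1-p)$.*

**Proof.** In this proof $x^j$ denotes the $j$-th iterate. The estimate for the values is in (3). By [9, inequality (22)], $f(x^j)-f(x^{j+1})\ge c\|\nabla f(x^j)\|^2$ for some $c>0$ and all large $j$. Summing over $k\le j<2k$ gives an index $j$ with $\|\nabla f(x^j)\|^2=O(k^{-\nu-1})$. Since $\nu+1=\nu/p$, this is the gradient estimate in (6). The distance estimate follows from (2). ■

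In a fixed dimension one can do better. The next algorithm restarts Vavasis's combination of grid search and descent [12] on the shrinking balls provided by (2).

**Algorithm 1: Restarted grid search with regularized Taylor steps**

Choose $\Gamma\ge1$, and set $y^0:=0$ and $R_0:=1+\kappa\|\nabla f(0)\|^p$. For $j=0,1,\dots$ do the following.

1. Set $R_j:=2^{-j}R_0$ and $N_j:=\big\lceil\Gamma R_j^{-ns/(\nu(n+s))}\big\rceil$.
2. Divide $y^j+[-R_j,R_j]^n$ into $\lfloor N_j^{1/n}\rfloor^n$ equal cubes, and compute $x^+$ for each of their centers $x$. Among these points $x^+$ and the origin, let $u^0$ have the least value of $f$.
3. Compute $u^{i+1}:=(u^i)^+$ for $0\le i<N_j$. Among $u^1,\dots,u^{N_j}$, let $y^{j+1}$ have the least gradient norm.

**Theorem 3.2.** *Let $qp<1$ and $n\ge1$. If $\Gamma$ is large enough in terms of $n,p,q,L,\kappa$, then Algorithm 1 has rate $\nu(1+s/n)$ on every $f\in\mathcal F_n$.*

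**Proof.** We prove by induction that $\|y^j-\bar x\|\le R_j$. This holds for $j=0$ by (2). If it holds for $j$, then some center in Step 2 lies within $2\sqrt n\,R_jN_j^{-1/n}$ of $\bar x$. The first inequality in (5) gives
$$f(u^0)-f(\bar x)\le CR_j^sN_j^{-s/n},$$
where $C$ denotes constants depending only on $n,q,L$. Summing the second inequality in (5) along Step 3, and using $q(1+1/\nu)=1/p$, we get

$$\|\nabla f(y^{j+1})\|\le C\Big(R_jN_j^{-\frac{n+s}{ns}}\Big)^q\le C\,\Gamma^{-\frac{q(n+s)}{ns}}R_j^{1/p}.$$

Since $y^{j+1}\in\Omega$, inequality (2) yields $\|y^{j+1}-\bar x\|\le R_j/2$ for large $\Gamma$. This completes the induction.

The value, distance and gradient errors at $y^{j+1}$ are $O(R_j^s)$, $O(R_j)$ and $O(R_j^{1/p})$. Round $j$ uses at most $3N_j$ queries, and $N_j$ grows geometrically. After $k$ queries, the last completed round therefore has $R_j=O(k^{-\nu(n+s)/(ns)})$. This gives (6) with $\alpha=\nu(1+s/n)$. ■

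## 4 Lower bounds for local algorithms

In this section we construct the hard function and prove the main results. Assume $n\ge3s+4$, and set

$$m:=n-1-s,\qquad \ell:=\Big\lfloor\frac{m-3}{2s}\Big\rfloor\ge1,\qquad \mu:=s(s+4). \tag{7}$$

We write $x=(t,z)$, with $t\in\mathbb R$ and $z=(z',z'')\in\mathbb R^s\times\mathbb R^m$, and put

$$\Sigma:=[1,2]\times\mathbb R^{n-1},\qquad Q:=[1,2]\times\mathbb B_1(0).$$

Through Lemma 4.4, the letters $c,C$ denote positive constants that depend only on $n$ and $q$.

Let $\eta$ be the $C^\infty$ function that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and is given in between by

$$\eta(u)=\Big(1+\exp\Big(\frac1{u-1/3}-\frac1{2/3-u}\Big)\Big)^{-1}.$$

It satisfies $\eta'\ge9\eta(1-\eta)$. A quantity *passes from $A$ to $B$* on $[u,v]$ if its value at $\tau$ is $A+(B-A)\eta\big(\frac{\tau-u}{v-u}\big)$. In particular, it is constant on the first and last thirds of the interval.

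For $0<\varrho\le2$ put

$$\chi_{w,\varrho}(z):=1-\eta\Big(\frac{2\|z-w\|}{3\varrho}\Big).$$

This function is radially nonincreasing about $w$. It equals $1$ on $\mathbb B_{\varrho/2}(w)$, vanishes for $\|z-w\|\ge\varrho$, and satisfies

$$\|\nabla\chi_{w,\varrho}\|\ge\chi_{w,\varrho}(1-\chi_{w,\varrho}). \tag{8}$$

The *channel* with center $w(\tau)$ and radius $\varrho(\tau)$ is the function $\tau-2\tau\chi_{w(\tau),\varrho(\tau)}(z)$, for $\tau>0$. Its floor $-\tau$ descends while the surrounding level $\tau$ rises. It has no stationary point. Indeed, by (8), its $z$-gradient vanishes only where the cutoff equals $0$ or $1$, and there its $\tau$-derivative is $\pm1$.

**Definition 4.1.** *A* maze *is a function $M:\Sigma\to[-2,2]$ such that $M=t$ for $\|z\|\ge1$, $M=t-2t\chi_{0,1}(z)$ for $t\le1.1$, and one of the following holds for $t\ge1.9$:*

*(i) $M=t-2t\chi_{e,\lambda}(z)$ with $\|e\|\le1/4$. Then $M$ is* open, *with exit $e$ and exit radius $\lambda$.*

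*(ii) $M=t$. Then $M$ is* closed.

We now assemble several mazes into one. Fix $\varepsilon\in[0,1]$ and a number $\lambda>0$ that is small in terms of $n$ and $q$. Put

$$\beta:=\lambda^{s+\varepsilon},\qquad b:=\lfloor 1/(20s\lambda)\rfloor^s .$$

We also allow $b=0$. In both cases $(5b+2)\beta\le1/4$. Let $M_1,\dots,M_b$ be open mazes with exit radius $\lambda$, except that $M_b$ may be closed.

*Step 1: Placement.* Enumerate the grid $5\lambda\{1,\dots,b^{1/s}\}^s$ as $z'_1,\dots,z'_b$. These points have norm at most $1/4$. Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\mathbb B_{1/4}(0)\subset\mathbb R^m$, and set

$$z_j:=(z_j',\omega_j),\qquad \chi_j:=\chi_{z_j,2\lambda},\qquad \tau_j:=\tfrac32+(5j-3)\beta .$$

The supports of the $\chi_j$ are disjoint and lie in $\mathbb B_{1/2}(0)$. Put $e_0:=0$. If $M_j$ is open with exit $\hat e_j$, put $e_j:=z_j+\lambda\hat e_j$.

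*Step 2: Concatenation.* We define a function $V(\tau,z)$ on $\Sigma$. For $\tau\in[1,3/2]$ it is the channel with center $0$ whose radius passes from $1$ to $\lambda^2$. For $j=1,\dots,b$, divide $[\tau_j-2\beta,\tau_j+3\beta]$ into five intervals of length $\beta$, and define $V$ on them in order as follows.

(S1) $V$ is the channel of radius $\lambda^2$ whose center passes from $e_{j-1}$ to $z_j$.

(S2) $V$ is the channel with center $z_j$ whose radius passes from $\lambda^2$ to $2\lambda$.

(S3) $V=\tau-2\tau_j\chi_j-2(\tau-\tau_j)\chi_{z_j,\varrho(\tau)}$, where $\varrho$ passes from $2\lambda$ to $\lambda$.

(S4) $V=\tau_j-2\tau_j\chi_j+\beta M_j\big(\frac{\tau-\tau_j}\beta,\frac{z-z_j}\lambda\big)$.

(S5) $V=\tau-a(\tau)\chi_j-(2\tau-a(\tau))\chi_{e_j,\lambda^2}$, where $a$ passes from $2\tau_j$ to $0$.

If $M_b$ is closed, omit the last term of (S5) for $j=b$, and put $V=\tau$ afterwards. Otherwise, including when $b=0$, put $e:=(0,\omega_{b+1})$ and continue with a channel. On one more interval of length $\beta$ its center passes from $e_b$ to $e$. On the next its radius passes from $\lambda^2$ to $\lambda$. Both then stay constant up to $\tau=2$.

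The purpose of (S3) is to split a deep channel into a room, whose floor rises, and a shallow channel inside that room. The shallow channel is replaced by a small maze in (S4), and (S5) fills the room up again.

*Step 3: Folding.* The copy of $M_j$ in (S4) has width of order $\lambda$ but length only $\beta$, so its derivatives are too large. We stretch it to length $\lambda$ inside the support of $\chi_j$.

Take the continuous piecewise affine function that is the identity outside $[9/8,15/8]$, maps $[\frac32-\lambda,\frac32+2\lambda]$ affinely and increasingly onto $[\tau_j,\tau_j+3\beta]$, and is affine on the two remaining intervals. Mollify it with a fixed smooth even probability kernel, scaled to have support in $[-\lambda/2,\lambda/2]$, and call the result $\theta_j$. Then $\beta/\lambda\le\theta_j'\le2$ and $|\theta_j^{(d)}|\le C\lambda^{1-d}$ for $1\le d\le s$. Define

$$\Theta(t,z):=t+\sum_{j=1}^b\chi_j(z)\big(\theta_j(t)-t\big),\qquad M(t,z):=V\big(\Theta(t,z),z\big). \tag{9}$$

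We call $M$ the *assembly* of $M_1,\dots,M_b$. The sets $K_j:=[\frac32,\frac32+\lambda]\times\mathbb B_\lambda(z_j)$ are its *cores*. Each core is similar to $Q$ with ratio $\lambda$ and lies at distance at least $1/4$ from the complement of $Q$.

**Lemma 4.2.** *The assembly $M$ is a maze. It is closed if $M_b$ is closed, and otherwise it is open with exit $e$ and exit radius $\lambda$. Moreover:*

*(i) On $K_j$ we have*
$$M(t,z)=-\tau_j+\beta M_j\Big(1+\frac{t-3/2}{\lambda},\frac{z-z_j}{\lambda}\Big). \tag{10}$$
*The function $M$ is $C^\infty$ except at points that correspond under (10) to nonsmooth points of some $M_j$.*

*(ii) Outside the cores, $\|\nabla M\|\ge c\lambda^{\mu}$ and $\|D^dM\|\le C\lambda^{-\mu}$ for $1\le d\le s$.*

*(iii) If $M_b$ is closed, then outside $K_b$ the function $M$ does not depend on $M_b$, and $M\ge-\tau_b-\beta$ there.*

**Proof.** Consecutive formulas for $V$ agree near their common endpoint. At the two ends of (S4) this follows from Definition 4.1. We have $|V|\le\tau_j+2\beta$ in (S4), and $|V|\le\tau$ elsewhere.

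Let $\Psi(t,z):=(\Theta(t,z),z)$. Since the $\chi_j$ have disjoint supports, $\partial_t\Theta\ge\beta/\lambda$. Hence $\Psi$ is a diffeomorphism of $\Sigma$ with

$$\|D^d\Psi\|\le C\lambda^{-d}\quad(1\le d\le s),\qquad \|(D\Psi)^{-1}\|\le C/\beta. \tag{11}$$

It is the identity for $t\le1.1$, for $t\ge1.9$, and for $\|z\|\ge1/2$. It maps $K_j$ affinely onto $K_j':=[\tau_j+\beta,\tau_j+2\beta]\times\mathbb B_\lambda(z_j)$, where $\chi_j=1$. This proves the first assertion and (i).

For (ii), observe that outside the sets $K_j'$ each formula for $V$ has the form

$$V=\tau-a\chi_j-(2\tau-a)\phi, \tag{12}$$

where either $\phi=\chi_{w(\tau),\varrho(\tau)}$ with $\lambda^2\le\varrho\le1$, or $\phi=0$. A channel corresponds to $a=0$. We regard the first third of (S3) as a channel, which it is. With this convention,

$$a\ge0,\qquad -C/\beta\le a'\le0,\qquad 2\tau-a\ge 2\beta/3,$$

and the $d$-th derivatives of $a,w,\varrho$ are bounded by $C\beta^{-d}$. It follows that $\|D^dV\|\le C(\beta\lambda^2)^{-d}$. The chain rule, (11) and $\beta\ge\lambda^{s+1}$ give
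$$\|D^dM\|\le C(\beta\lambda^3)^{-d}\le C\lambda^{-\mu}\qquad(1\le d\le s).$$

We turn to the gradient. Wherever $a\ne0$, we have $\phi\le\chi_j$ and $\langle\nabla\chi_j,\nabla_z\phi\rangle\ge0$. Indeed, the two cutoffs are concentric in (S3), and $\chi_j=1$ on the support of $\phi$ in (S5). By (8),

$$\|\nabla_zV\|\ge(2\tau-a)\|\nabla_z\phi\|\ge\tfrac23\beta\,\phi(1-\phi). \tag{13}$$

Also, $\partial_\tau\phi=-\langle\nabla_z\phi,\,w'+\varrho'(z-w)/\varrho\rangle$, so $|\partial_\tau\phi|\le C\beta^{-1}\|\nabla_z\phi\|$. Differentiating (12) and using (13), we obtain

$$\big|\partial_\tau V-(1-2\phi)-|a'|(\chi_j-\phi)\big|\le C\beta^{-1}\|\nabla_zV\|. \tag{14}$$

Suppose that $\|\nabla_zV\|\le c_0\beta^2$, where $c_0$ is a sufficiently small constant. By (13), either $\phi\le3c_0\beta$ or $1-\phi\le3c_0\beta$. In the first case, (14) gives $\partial_\tau V\ge1/2$, because $|a'|(\chi_j-\phi)\ge0$. In the second case, $|a'|(\chi_j-\phi)\le Cc_0$, and (14) gives $\partial_\tau V\le-1/2$. Thus $\|\nabla V\|\ge c_0\beta^2$ everywhere outside the $K'_j$. By (11), $\|\nabla M\|\ge c\beta^3\ge c\lambda^{\mu}$, since $3(s+1)\le\mu$.

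For (iii), the formulas for $V$ outside $K'_b$ are the same for every closed $M_b$. The bounds on $|V|$ above give $V\ge-\tau_b-\beta$ for $\tau\le\tau_b+\beta$. For larger $\tau$, outside $K'_b$, we have $V\ge\tau-2\tau_b\ge-\tau_b$. ■

An *open maze of depth $0$* is an assembly with $b=0$. For $j\ge1$, an *open maze of depth $j$* is the assembly of $b=\lfloor1/(20s\lambda)\rfloor^s$ independent open mazes of depth $j-1$, all with the same $\lambda$ and $\varepsilon$. The rescaling (10) multiplies derivatives of order $d\le s$ by $\beta\lambda^{-d}\le1$, and it multiplies gradients by $\lambda^{q+\varepsilon}$. An open maze of depth $j$ is therefore $C^\infty$ and satisfies, everywhere on $\Sigma$,

$$\|D^dM\|\le C\lambda^{-\mu}\quad(1\le d\le s),\qquad \|\nabla M\|\ge c\lambda^{\mu+j(q+\varepsilon)}. \tag{15}$$

Note that the factor $\lambda^{\mu}$ is lost only once, whatever the depth.

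We can now define the objective. Choose $\delta\ge0$ such that $\varepsilon:=(\mu+1)\delta\le1$. Choose a small $\lambda_0>0$, and set

$$r_0:=1,\qquad \lambda_i:=\lambda_0r_i^{\delta},\qquad r_{i+1}:=\lambda_ir_i .$$

For $i\ge0$, let $T_i$ be the assembly, with parameter $\lambda=\lambda_i$, of $b-1$ independent open mazes of depth $\ell-1$, followed by the closed maze $T_{i+1}$. We call this *stage $i$*. All random vectors in all stages are independent.

This infinite recursion is well defined, because by Lemma 4.2(iii) the function $T_i$ does not depend on $T_{i+1}$ outside its last core. In the coordinates of $T_0$, the successive last cores form a nested sequence $Q=Q_0\supset Q_1\supset\cdots$ of copies of $Q$, with ratios $r_i$. They shrink to a point $\bar x$. Let $\Phi_i:Q_i\to Q$ be the corresponding similarity. By (10),

$$T_0=v_i+r_i^{s+\varepsilon}\,T_i\circ\Phi_i\quad\text{on }Q_i, \tag{16}$$

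where $v_0=0$ and $v_{i+1}=v_i-\tau_b\,r_i^{s+\varepsilon}$, with $\tau_b$ taken from stage $i$. The value at any point other than $\bar x$ is determined after finitely many stages, and we put $T_0(\bar x):=\lim v_i$.

It remains to extend $T_0$ to $\mathbb R^n$. Let $\varrho(t)$ equal $2$ for $t\le1/2$ and pass from $2$ to $1$ on $[1/2,1]$. Let $\psi(u):=u^2\eta(u/3)$. Define

$$f(t,z):=\psi(\|z\|)+\psi(|t|/2)+\begin{cases}-t+2t\,\eta(2t)\big(1-\chi_{0,\varrho(t)}(z)\big),& t\le1,\\ T_0(t,z),&1\le t\le2,\\ t,&t\ge2.\end{cases} \tag{17}$$

Then $f=T_0$ on $Q$. Outside $Q$, the function $f$ depends neither on the parameters $\delta,\lambda_0$ nor on the random vectors.

**Lemma 4.3.** *Put $\sigma:=(q+\varepsilon)(1+\delta\ell)+\mu\delta$. Every outcome of $f$ has the following properties.*

*(i) For $1\le d\le q$, the derivative $D^df$ exists and is Lipschitz with constant $C\lambda_0^{-\mu}$. If $\delta>0$, then $f\in C^s$.*

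*(ii) We have $\|\nabla f(x)\|\ge c(1+\|x\|)$ outside $Q_0$, and $\|\nabla f\|\ge c\lambda_0^{\mu+\ell(q+\varepsilon)}r_i^{\sigma}$ on $Q_i\setminus Q_{i+1}$.*

*(iii) If $x\in Q_i$, then $\|x-\bar x\|\le3r_i$. If $x\notin Q_i$, then*
$$\|x-\bar x\|\ge\tfrac14r_i,\qquad f(x)-f(\bar x)\ge\tfrac12r_i^{s+\varepsilon}.$$

**Proof.** (i) The function $f$ is continuous, and it is $C^\infty$ away from $\bar x$. Outside $Q$ its derivatives of orders $2,\dots,s$ are bounded. On $Q_i\setminus Q_{i+1}$, Lemma 4.2, (15) and (16) give

$$\|D^df\|\le Cr_i^{s+\varepsilon-d}\lambda_i^{-\mu}=C\lambda_0^{-\mu}r_i^{s-d+\delta}\qquad(1\le d\le s).$$

So the derivatives of orders $1,\dots,q$ tend to zero at $\bar x$. The derivative of order $s$ is bounded, and it also tends to zero at $\bar x$ if $\delta>0$. Assertion (i) follows from the mean value theorem.

(ii) On $Q_i\setminus Q_{i+1}$ the same three facts give $\|\nabla f\|\ge cr_i^{q+\varepsilon}\lambda_i^{\mu+\ell(q+\varepsilon)}$, which is the stated bound.

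Next, $f$ has no stationary point outside the interior of $Q$. If $\|z\|>1$, its radial derivative in $z$ is at least $\psi'(\|z\|)>0$. If $\|z\|\le1$, then $\partial_tf\le-1$ for $t\le1/2$, the function is a channel for $1/2\le t\le1$, and $\partial_tf\ge1$ for $t\ge2$. On the lateral boundary of $Q$ we have $\partial_tf=1$. Finally, $\nabla f(t,z)=(t/2,2z)+O(1)$ at infinity. The first bound follows by compactness.

(iii) The distance bounds hold because $\operatorname{diam}Q\le3$ and $\bar x\in Q_{i+1}$. Put $u_i:=v_i-r_i^{s+\varepsilon}$. With $\tau_b\ge3/2$ and $\beta$ taken from stage $i$,

$$u_{i+1}=v_i-(\tau_b+\beta)r_i^{s+\varepsilon}\le u_i-\tfrac12r_i^{s+\varepsilon}.$$

By (17), $f\ge-1=u_0$ outside $Q_0$. By Lemma 4.2(iii), $f\ge u_{i+1}$ on $Q_i\setminus Q_{i+1}$. Hence $f\ge u_i$ outside $Q_i$, whereas $f(\bar x)=\lim_j u_j\le u_{i+1}$. ■

Let $P_i$ be the number of random vectors used in stage $i$. The count includes its open mazes of all depths, but not $T_{i+1}$. An open maze of depth $j$ uses $P^{(j)}$ vectors, where $P^{(0)}=1$ and $P^{(j)}=b(P^{(j-1)}+1)+1$. Since $P_i=(b-1)(P^{(\ell-1)}+1)+1$, we have

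$$c\lambda_i^{-s\ell}\le P_i\le C\lambda_i^{-s\ell}. \tag{18}$$

The next lemma shows that an algorithm is unlikely to discover more than one of these vectors per query.

**Lemma 4.4.** *Run a deterministic local algorithm on $f$. Let $E_i$ be the event that, among its queries lying in $Q_i$, one of the first $P_i-1$ lies in $Q_{i+1}$. Then $E_i$ is determined by stages $0,\dots,i$, and*
$$\mathbb P(E_i\mid\text{stages }0,\dots,i-1)\le C\lambda_i .$$

**Proof.** Outside the closed set $Q_{i+1}$, the function $f$ depends only on stages $0,\dots,i$. So do the queries, up to and including the first one in $Q_{i+1}$. This proves the first assertion.

Now condition on the stages before $i$. This fixes $Q_i$ and the restriction of $f$ to its complement. We work in the coordinates of $T_i$ and write $\lambda=\lambda_i$, $P=P_i$.

List the random points of stage $i$ in the order in which the channel reaches them. Within an assembly, the order is $z_1$, the points of $M_1$, $z_2$, the points of $M_2$, and so on, with the exit last if there is one. Call the listed points $w_1,\dots,w_P$, put $w_0:=0$, and renumber the corresponding random vectors as $\omega_1,\dots,\omega_P$.

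Let the assembly in which $w_j$ is drawn have center $o_j$ and scale $h_j$ in the variable $z$. Then $h_j$ is a deterministic power of $\lambda$, the center $o_j$ is one of $w_0,\dots,w_{j-1}$, and $w_j''=o_j''+h_j\omega_j$. Define the closed sets

$$Y_j:=\mathbb B_{2\lambda h_j}(w_j),\qquad S_j:=[w_{j-1},w_j]+\mathbb B_{\lambda^2h_j}(0),\qquad Z_k:=\bigcup_{j>k}(Y_j\cup S_j).$$

**Claim 1:** *For $k<P$, the function $T_i$ agrees on $\{(t,z)\mid z\notin Z_k\}$ with a function determined by $\omega_1,\dots,\omega_k$.*

Expand the formulas of Steps 2 and 3 through all depths. The subdivisions of the intervals and the functions $\theta_j$ are deterministic. Randomness enters only through the cutoffs and through the rescaled term $T_{i+1}-t$, which vanishes for $z\notin Y_P$.

Apart from the cutoff centered at $w_0$, there are two kinds of cutoff. The first kind moves from $w_{j-1}$ to $w_j$ and is always supported in $S_j$. The second kind is centered at some $w_j$ and is always supported in $Y_j$. This includes the entrance channel of a maze centered at $w_j$, and the last cutoff in (S5) when $w_j$ is an exit; both have radius at most $\lambda h_j$. In either case the cutoff is determined by $\omega_1,\dots,\omega_j$. Replacing by zero the term $T_{i+1}-t$ and all cutoffs with $j>k$ gives the required function.

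**Claim 2:** *For every fixed $z$ and $0\le k\le P-2$, we have $\mathbb P(z\in Z_{k+1}\mid\omega_1,\dots,\omega_k)\le CP\lambda^{m-2}$.*

For $j\ge k+1$, conditioning further on $\omega_1,\dots,\omega_{j-1}$ shows that $z\in Y_j$ has probability at most $(8\lambda)^m$.

Now let $j\ge k+2$. If $w_j$ is the first point of its assembly, then $w_{j-1}=o_j$ and $h_j=\lambda h_{j-1}$. Hence $S_j\subset Y_{j-1}$, and the previous bound applies.

Otherwise $w_{j-1}$ is the exit of the preceding smaller maze, so $h_{j-1}=\lambda h_j$. Condition on $\omega_1,\dots,\omega_{j-2}$, which fixes $o_{j-1}$ and $o_j$. For $u\in[0,1]$, the point $(1-u)w''_{j-1}+uw''_j$ is then a fixed vector plus
$$(1-u)\lambda h_j\,\omega_{j-1}+uh_j\,\omega_j .$$
One of the two coefficients is at least $\lambda h_j/2$. This point therefore lies within $2\lambda^2h_j$ of $z''$ with probability at most $(16\lambda)^m$. The segment $[w_{j-1},w_j]$ has length at most $h_j$. So $z\in S_j$ forces this event for some $u$ in a fixed $\lambda^2$-net of $[0,1]$, and thus has probability at most $C\lambda^{m-2}$. Summing over $j$ proves Claim 2.

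Let $y^0,y^1,\dots$ be the queries lying in $Q_i$, and let $z(y^k)$ be the $z$-component of $y^k$. Let $A_k$ be the event that $y^k$ exists and $z(y^j)\notin Z_{j+1}$ for all $j<k$. Take two outcomes in $A_k$ with the same $\omega_1,\dots,\omega_k$. By Claim 1 and the closedness of the $Z_j$, they give the same answers to all queries before $y^k$. Hence they produce the same $y^k$. Claim 2 now yields

$$\mathbb P\big(A_k\cap\{z(y^k)\in Z_{k+1}\}\big)\le CP\lambda^{m-2}\qquad(0\le k\le P-2).$$

For these $k$, the $z$-projection of $Q_{i+1}$ lies in $Y_P\subset Z_{k+1}$. Thus $E_i$ is contained in the union of the above events. By (18) and (7), its probability is at most $CP^2\lambda^{m-2}\le C\lambda^{m-2-2s\ell}\le C\lambda$. ■

We can now prove the main result.

**Theorem 4.5.** *Let $qp<1$. There are $C_0$ and $n_0$, depending only on $p$ and $q$, with the following property. For all $n\ge n_0$ and $L,\kappa>0$, there is a random function $f$, all of whose outcomes lie in $\mathcal F_n(p,q,L,\kappa)\cap C^{q+1}$, such that every local algorithm almost surely satisfies*

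$$\Delta^f_k\ge k^{-\alpha},\qquad\Delta^x_k\ge k^{-\alpha/s},\qquad\Delta^g_k\ge k^{-\alpha/(sp)},\qquad\text{where }\ \alpha:=\nu\Big(1+\frac{C_0}n\Big), \tag{19}$$

*for all sufficiently large $k$. In particular, for each local algorithm there is a fixed function in this class on which (19) holds almost surely for all large $k$. Together with Theorem 3.2, this gives (4).*

**Proof.** The number $\sigma$ in Lemma 4.3 increases continuously and without bound with $\delta$, and it equals $q<1/p$ at $\delta=0$. Choose $\delta>0$ so that $\sigma=1/p$. Since $1/p-q=q/\nu$, this means

$$q\delta\ell+\varepsilon(1+\delta\ell)+\mu\delta=q/\nu .$$

Hence $\delta\ell\le1/\nu$. In view of (7), we obtain

$$\delta=O(1/n),\qquad\varepsilon=O(1/n),\qquad\delta\ell=1/\nu-O(1/n), \tag{20}$$

with implied constants depending only on $p$ and $q$. In particular, $\varepsilon\le1$ for $n\ge n_0$. Fix a small $\lambda_0$, and let $f$ be given by (17). In the rest of the proof, $c$ may also depend on $p$ and $\lambda_0$.

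Outside $Q$ the function $f$ is fixed and coercive, so $\Omega$ lies in a fixed ball. Lemma 4.3 shows that every outcome belongs to $\mathcal F_n(p,q,L',\kappa')\cap C^s$ for some deterministic $L',\kappa'$. Replacing $f$ by $AB^sf(\cdot/B)$ with $0<B\le1$ multiplies $L'$ by at most $A$ and multiplies $\kappa'$ by $A^{-p}B^{1-qp}$. Choosing first $A$ and then $B$ small gives the prescribed $L$ and $\kappa$. This rescaling changes the errors only by constant factors, so we may work with (17).

Fix the seed of the algorithm. Since $\sum_i\lambda_i<\infty$, Lemma 4.4 and the Borel–Cantelli lemma show that almost surely only finitely many $E_i$ occur. Thus, for all large $i$, the queries $x^0,\dots,x^{P_i-2}$ avoid $Q_{i+1}$.

Given a large $k$, take the least $i$ with $k\le P_i-2$. By (18), $k\ge P_{i-1}-1\ge cr_{i-1}^{-s\delta\ell}$. Therefore

$$r_{i+1}=\lambda_0^{2+\delta}r_{i-1}^{(1+\delta)^2}\ge ck^{-(1+\delta)^2/(s\delta\ell)}.$$

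Since $x^0,\dots,x^k$ avoid $Q_{i+1}$, Lemma 4.3 gives

$$\Delta_k^f\ge\tfrac12r_{i+1}^{s+\varepsilon},\qquad\Delta_k^x\ge\tfrac14r_{i+1},\qquad\Delta_k^g\ge cr_{i+1}^{1/p}.$$

So (19) holds, up to constant factors, with $\alpha$ replaced by
$$\frac{(1+\delta)^2(1+\varepsilon/s)}{\delta\ell}=\nu\big(1+O(1/n)\big),$$
where we used (20). Increasing $C_0$ by one absorbs the constant factors for large $k$. The assertions for randomized algorithms and for a fixed function follow from Fubini's theorem. ■

The same construction with $\delta=0$ treats the linearly convergent case.

**Theorem 4.6.** *Let $p=q=1$ and $n>100$, and let $\kappa L$ be sufficiently large in terms of $n$. There is a random function, all of whose outcomes lie in $\mathcal F_n(1,1,L,\kappa)$, on which every local algorithm almost surely satisfies*

$$\liminf_{k\to\infty}\big(\Delta_k^f\big)^{1/k}\ge1-(\kappa L)^{-2+200/n}.$$

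**Proof.** Take $\delta=\varepsilon=0$. Then $s=2$, $\mu=12$, $\sigma=1$, $\lambda_i=\lambda_0=:\lambda$, $r_i=\lambda^i$, and $P_i=:P$ does not depend on $i$. By Lemma 4.3, $f\in\mathcal F_n(1,1,L',\kappa')$ with $L'=C\lambda^{-12}$ and $\kappa'=C\lambda^{-12-\ell}$, where $C$ depends only on $n$. Choose $\lambda$ so that $\kappa'L'=\kappa L$, and multiply $f$ by $L/L'$.

Fix the seed. For large $\kappa L$, the conditional probabilities in Lemma 4.4 are at most $1/4$. By the strong law for bounded martingale differences, almost surely at least half of $E_0,\dots,E_{I-1}$ fail, for every large $I$.

If $E_i$ fails, the algorithm cannot enter $Q_{i+1}$ before making $P-1$ queries in $Q_i\setminus Q_{i+1}$. These sets are disjoint for different $i$. Hence, for large $k$, the queries $x^0,\dots,x^k$ avoid $Q_I$ with $I=\lfloor2k/(P-1)\rfloor+1$. Lemma 4.3(iii) and (18) give

$$\liminf_{k\to\infty}(\Delta^f_k)^{1/k}\ge\lambda^{4/(P-1)}\ge1-C\lambda^{2\ell}\log(1/\lambda)\ge1-(\kappa L)^{-\frac{2\ell-1}{\ell+24}}$$

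when $\kappa L$ is large. Finally, $\ell=\lfloor(n-6)/4\rfloor$ satisfies $\ell+24\ge n/4$, so $\frac{2\ell-1}{\ell+24}=2-\frac{49}{\ell+24}\ge2-\frac{200}n$. ■

**Remark 4.7.** (a) For $q=1$, Proposition 3.1 and Theorem 4.5 show that the best iterate of PDRNM attains, for all three errors, the largest exponents that are valid in every dimension. No local rule for choosing $\rho_k$ or $B_k$, and no use of momentum or randomization, can raise them uniformly in $n$.

(b) The functions in Theorem 4.5 are at least $C^2$, so their gradients are semismooth. Adding semismoothness to the hypotheses of [9, Theorem 3.6] therefore does not improve the exponent for the values.

## 5 Application to prox-regular functions

In [9, Section 4], PDRNM is applied to the Moreau envelope

$$e_{\gamma g}(x):=\inf_y\Big\{g(y)+\frac1{2\gamma}\|y-x\|^2\Big\}$$

of a prox-regular function $g$, with a fixed $\gamma>0$. At a point $x$, the resulting method uses the minimizer $\operatorname{Prox}_{\gamma g}(x)$ and local information about $g$ at that minimizer. The proximal mapping is not a local oracle for $g$, but the lower bound still carries over.

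**Corollary 5.1.** *Let $q=1$, $p\in(0,1)$, $\gamma>0$ and $n\ge n_0$. There is a random $C^{1,1}$ function $g$ with the following properties.*

*(i) Every outcome is bounded below and continuously prox-regular with a modulus less than $1/\gamma$. Its gradient is Hölder strongly metrically subregular of order $p$ at its only stationary point.*

*(ii) Every algorithm that learns, at a query $x$, only $\operatorname{Prox}_{\gamma g}(x)$ and the germ of $g$ at that point almost surely satisfies (19) with $f=e_{\gamma g}$ for all large $k$.*

**Proof.** Take $f$ from Theorem 4.5 with $L=1/(4\gamma)$, and put

$$g(y):=\max_x\Big\{f(x)-\frac1{2\gamma}\|x-y\|^2\Big\}\ \ge f(y).$$

The maximized function is strongly concave. Its maximizer is the unique $x$ with $G(x)=y$, where $G:=I-\gamma\nabla f$ is a bi-Lipschitz bijection of $\mathbb R^n$. Thus $g$ is differentiable, and

$$g(G(x))=f(x)-\frac\gamma2\|\nabla f(x)\|^2,\qquad\nabla g(G(x))=\nabla f(x). \tag{21}$$

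It follows that $\nabla g$ is Lipschitz with constant $4L/3<1/\gamma$, and that $\bar x=G(\bar x)$ is the only stationary point of $g$. For $x$ near $\bar x$,
$$\|G(x)-\bar x\|\le\tfrac54\|x-\bar x\|\le\tfrac54\kappa\|\nabla g(G(x))\|^p .$$
This proves (i).

By the definition of $g$, we have $g(y)+\frac1{2\gamma}\|y-x\|^2\ge f(x)$, with equality exactly when $y=G(x)$. Hence $e_{\gamma g}=f$ and $\operatorname{Prox}_{\gamma g}=G$. By (21), the germ of $f$ at $x$ determines both $G(x)$ and the germ of $g$ at $G(x)$. An algorithm as in (ii) is therefore a local algorithm for $f$, and Theorem 4.5 applies. ■

## 6 Conclusion

On the nonconvex class $\mathcal F_n$ with $qp<1$, the optimal exponent of local algorithms is $\frac{qp}{1-qp}(1+\Theta(1/n))$ for large $n$. In particular, the exponent $p/(1-p)$ obtained in [9] for the objective values can be improved in each dimension, but only by an amount of order $1/n$. For $p=q=1$, the quadratic dependence of the linear rate on $\kappa L$ is optimal up to $O(1/n)$ in the exponent.

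We have not determined the constant in the $1/n$ term, nor the optimal exponents in small dimensions. The lower bounds use nonconvex functions and do not apply to the convex composite problems of [9, Section 5]. Algorithm 1 serves only to show that the dimensional correction is real: its constants grow quickly with $n$, and we do not propose it for computation.
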